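\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal orders of active subspace bounds\\ for normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far generalized error bounds for the active subspace method extend to normal variance-mean mixtures. Consider Lipschitz functions of $n$ variables and active subspaces of dimension $k\le n-3$. For every scale mixture of the standard normal distribution with mixing variable at most one, the mean squared error is bounded by the inactive trace to the power $(k+2)/n$, with a constant of size $n/k$. We construct one such mixture for which no larger power is possible, and we show that the size of the constant is optimal as well. Skewness creates a second threshold and can rule out every positive power, even if all moments are finite. Finally, for generalized hyperbolic distributions with finite variance and identity dispersion matrix, we find the worst-case error up to factors independent of $n$ and $k$, for all inactive traces below a constant multiple of $n^{-2}$.
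\end{abstract}

\section{Introduction}

The \emph{active subspace method} (ASM) \cite{Con,CDW} replaces a function of $n$ random inputs by a function of $k$ linear combinations of them. The combinations are given by the leading eigenvectors of the second moment matrix of the gradient. The sum $\tau$ of the remaining eigenvalues, the \emph{inactive trace}, serves as an error indicator. For standard normal inputs, the mean squared error is at most $\tau$. Related estimates are available for uniformly log-concave densities and their bounded perturbations \cite{CT,Zahm}.

Teixeira Parente, Wallin, and Wohlmuth \cite{TWW} observed that the conditional Poincaré constants behind such estimates can be unbounded. For functions with bounded gradient, they obtained bounds of the weaker order $\tau^{1/(1+\varepsilon)}$, provided that these constants have enough moments. For independent exponential inputs, every $\varepsilon>0$ is allowed. As the next case, they proposed in \cite[Section~5]{TWW} the multivariate generalized hyperbolic (MGH) distributions. Up to an affine map, these are the laws of
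\begin{equation}\label{eq:X}
X=\beta A+\sqrt A\,V,
\end{equation}
where $\beta\in\R^n$, $V$ is standard normal, and the mixing variable $A>0$ is independent of $V$ and generalized inverse Gaussian. They suggested conditioning on $A$ and applying Hölder's inequality, and left open how to reach a bound in terms of $\tau$.

Poincaré inequalities for mixtures have been studied in \cite{CM,CCN,Sch,Sri}. For two centered normal components with different variances, the bound in \cite[Section~4.3]{Sch} is exponential in the dimension. Weighted inequalities are known for Cauchy-type, spherically symmetric, and elliptical distributions \cite{BL,BJM,Her}. In dimension reduction, heavy tails have also been treated by transporting the input to a normal vector \cite{CTZ}, which makes the reduced variables nonlinear in the original ones. These works do not address the best possible power of $\tau$ for \eqref{eq:X}.

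We show that there is a barrier which is unrelated to the tails. Let $k\le n-3$ and
\[
\theta_*=\frac{k+2}{n}.
\]
For $\beta=0$, every mixing variable $A\le1$, and every $1$-Lipschitz function, the error is at most $78\,(n/k)\,\tau^{\theta_*}$. There is a single mixing variable $A\le1$ for which every larger exponent fails, whatever the constant. The factor $n/k$ cannot be improved either. In particular, no argument that uses only moments of $A$ can get beyond the order $\theta_*$. The barrier is already visible for the equal mixture of $\Nor(0,I)$ and $\Nor(0,2I)$. As $k/n\to\alpha\in(0,1)$, the best constant for this mixture stays bounded at all orders below $\alpha$ and grows exponentially in $n$ at all orders above $\alpha$.

We also find the thresholds for unbounded mixing variables, again for $k\le n-3$. For symmetric mixtures with $\E[A^p]<\infty$, $p>1$, the best order valid throughout the class is $\min\{\theta_*,1-1/p\}$. For $\beta\ne0$ and $\E[e^{\psi A/2}]<\infty$, $\psi>0$, the supremum of such orders is $\min\{\theta_*,\psi/(\psi+|\beta|^2)\}$.

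MGH distributions escape the barrier because of the shape of their mixing density. For those of the form \eqref{eq:X} with finite variance, we prove an upper bound for all $k<n$ and all $\tau$, and a matching lower bound for $\tau\le c/n^2$. If the tails are exponential, the worst-case error is of size
\[
\tau\,\ell\,\frac{n+\ell}{k+\ell},\qquad \ell=\log(e/\tau).
\]
If the mixing variable is inverse gamma with $\nu$ degrees of freedom, the optimal order is $1-2/\nu$ without skewness and $1-4/\nu$ with skewness. This answers the question in \cite{TWW}.

The article is organized as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:normal} constructs a low-dimensional approximation that works for normal distributions of all scales at once. The upper bounds and the examples that match them are in Section~\ref{sec:main}. Section~\ref{sec:future} lists the cases left open, and Section~\ref{sec:summary} summarizes.

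\section{Active subspaces and normal mixtures}\label{sec:setting}

Let $X$ be as in \eqref{eq:X}, with an arbitrary mixing variable $A>0$ such that $\E[|X|^2]<\infty$. Here, $|\cdot|$ is the Euclidean norm. Fix $1\le k<n$ and put $d=n-k$. An orthogonal matrix $W=(W_1\ W_2)$ with $W_1\in\R^{n\times k}$ defines coordinates $y=W_1^\top x$ and $z=W_2^\top x$. Writing $\beta_i=W_i^\top\beta$ and $V_i=W_i^\top V$, we have
\[
Y=\beta_1A+\sqrt A\,V_1,\qquad Z=\beta_2A+\sqrt A\,V_2 .
\]
These two vectors are independent given $A$. For a Lipschitz function $f=f(y,z)$, set
\begin{equation}
\Err(f)=\inf_g\E[(f(X)-g(Y))^2]=\E[\Var(f(X)\mid Y)],\qquad
\tau(f)=\E[|\nabla_zf(X)|^2].
\end{equation}
The infimum over the profile functions $g$ is attained by the conditional expectation, which is the approximation used in ASM.

The method takes $W$ from an eigendecomposition
\begin{equation}\label{eq:C}
C=\E[\nabla f(X)\nabla f(X)^\top]=W\Lambda W^\top,\qquad \lambda_1\ge\dots\ge\lambda_n .
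\end{equation}
The range of $W_1$ is then the active subspace, and $\tau(f)=\lambda_{k+1}+\dots+\lambda_n$ is the inactive trace.

\begin{definition}[Order]
For given $k$, we say that $X$ \emph{admits the order} $\theta>0$ if there is $K<\infty$ such that $\Err(f)\le K\tau(f)^\theta$ for all $1$-Lipschitz $f$, with $W$ as in \eqref{eq:C}.
\end{definition}

For $|\nabla f|^2\le L$, the bound reads $\Err(f)\le KL^{1-\theta}\tau(f)^\theta$. This is the form of \cite[Lemma~4.3]{TWW} with $\theta=1/(1+\varepsilon)$.

Our upper bounds hold for every orthogonal $W$. For the lower bounds, we prescribe $W$ and must then make sure that ASM selects it.

\begin{lemma}\label{lem:real}
Fix $W$ with $\beta_1=0$. Let $h$ be $1$-Lipschitz, depend on $y$ only through $|y|$, and satisfy $\tau(h)<4/k$. Then $f=(h+3|y|)/4$ is $1$-Lipschitz, has $\lambda_k>\lambda_{k+1}$, and has the range of $W_1$ as its active subspace. Moreover, $\Err(f)=\Err(h)/16$ and $\tau(f)=\tau(h)/16$.
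\end{lemma}

\begin{proof}
The Lipschitz bound and the two identities are immediate. Both $f$ and the law of $X$ are invariant under orthogonal maps of $y$. Hence $W^\top CW$ is block diagonal, and its first block is a multiple of $I_k$. Since $|\nabla_yf|\ge1/2$, this multiple is at least $1/(4k)$. The second block is positive semidefinite with trace $\tau(h)/16<1/(4k)$.
\end{proof}

\begin{remark}
Convolution with a narrow radial mollifier preserves the Lipschitz bound and the symmetry, and changes $C$ and $\Err$ arbitrarily little. All examples below can therefore be made smooth.

The upper bounds also cover $\mu+\beta A+\sqrt A\,MV$ for an invertible matrix $M$. Apply them to $x\mapsto f(\mu+Mx)/\|M\|$, with skewness $M^{-1}\beta$ and with the range of $M^{-1}W_2$ as inactive subspace. This does not increase $\tau$, and it divides $\Err$ by $\|M\|^2$.
\end{remark}

\section{Normal distributions of unknown scale}\label{sec:normal}

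In this section, $d\ge3$ and $m=d-2$, so that $m+(k+2)=n$. If $A$ were known, we would average $f(y,\cdot)$ over $\Nor(\beta_2A,AI)$. Since it is not, we read off a scale from $|y|$ and average over one sphere. Let $\bar u(r)$ denote the mean of a function $u$ over $\{z\in\R^d:|z|=r\}$. For $0<\sigma\le1$, define
\begin{equation}\label{eq:profile}
g_\sigma(y)=\bar u\Bigl(\sigma\sqrt{\tfrac{m}{k+2}}\;|y|\Bigr),\qquad u=f(y,\cdot).
\end{equation}
This construction commutes with dilations: the profile of $f(\sqrt a\,\cdot)/\sqrt a$ is $g_\sigma(\sqrt a\,\cdot)/\sqrt a$.

The cost of using a wrong radius and the chance of doing so are governed by the same function,
\[
J(\rho)=\frac{\rho^2-1}{2}-\log\rho,\qquad\rho>0.
\]
The first lemma bounds the cost. It is a Gaussian counterpart of the classical pointwise estimate for radial Sobolev functions \cite{Ni}.

\begin{lemma}\label{lem:sphere}
Let $\gamma=\Nor(0,I_d)$. For every Lipschitz $u:\R^d\to\R$ and $\rho>0$,
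\[
\Bigl(\bar u(\sqrt m\,\rho)-\int u\dd\gamma\Bigr)^2\le18\,e^{mJ(\rho)}\int|\nabla u|^2\dd\gamma .
\]
\end{lemma}

\begin{proof}
Put $H(t)=mJ(e^t)$ and $N=\int_\R e^{-H}\dd t$. The function $H$ is convex and nonnegative, and $H(0)=0$. Since $H'=m(e^{2t}-1)$, we have
\begin{equation}\label{eq:Hid}
\int_\R e^{2t-cH(t)}\dd t=\int_\R e^{-cH(t)}\dd t\qquad(c>0).
\end{equation}
For $G\sim\gamma$, the variable $T=\log(|G|/\sqrt m)$ thus has the density $e^{2t-H(t)}/N$. Let $v(t)=\bar u(\sqrt m\,e^t)$ and $\mathcal D=\int|\nabla u|^2\dd\gamma$. Then $\E[v(T)]=\int u\dd\gamma$ and
\[
\int_\R v'^2e^{-H}\dd t=mN\,\E[\bar u'(|G|)^2]\le mN\mathcal D .
\]
For $s$ between $0$ and $t$, convexity gives $H(s)\le H(t)-H(t-s)$. Integrating this on either side of zero yields $\bigl|\int_t^{t'}e^{H}\bigr|\le Ne^{H(t)+H(t')}$ for all $t,t'$. By the Cauchy--Schwarz inequality,
\[
|v(t)-v(T)|\le N\sqrt{m\mathcal D}\;e^{H(t)/2}e^{H(T)/2}.
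\]
From \eqref{eq:Hid} and $H(t)/2\ge H(t/2)$, we get $\E[e^{H(T)/2}]=N^{-1}\int e^{-H/2}\le2$. Therefore,
\[
(v(t)-\E[v(T)])^2\le4mN^2e^{H(t)}\mathcal D .
\]
Finally, $N=\frac12e^xx^{-x}\Gamma(x)$ with $x=m/2$. Stirling's bound $\Gamma(x)\le\sqrt{2\pi/x}\,x^xe^{-x+1/(12x)}$ gives $4mN^2\le4\pi e^{1/3}<18$.
\end{proof}

The second lemma shows that wrong radii are rare.

\begin{lemma}\label{lem:scale}
Let $G\sim\Nor(0,I_k)$ and $R=|G|/\sqrt{k+2}$. For every $s\ge0$,
\[
\E[\dist(R,\{J\le s\})^2]\le\frac5k\,e^{-(k+2)s}.
\]
\end{lemma}

\begin{proof}
Write $\{J\le s\}=[\rho_-,\rho_+]$, where $\rho_-\le1\le\rho_+$. Markov's inequality for $\exp(\frac12(1-\rho^{-2})|G|^2)$ shows that
\[
Q(\rho)=\rho^ke^{-(k+2)(\rho^2-1)/2}=\rho^{-2}e^{-(k+2)J(\rho)}
\]
bounds $\Prob(R\ge\rho)$ for $\rho\ge1$ and $\Prob(R\le\rho)$ for $\rho\le1$. As $J''\ge1$, we have $J(\rho_++x)\ge s+x^2/2$ for $x\ge0$. Hence
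\[
\E[(R-\rho_+)_+^2]\le\int_0^\infty2x\,Q(\rho_++x)\dd x\le\frac{2}{k+2}\,e^{-(k+2)s}.
\]
For $0\le x<1$, the inequality $\log(1-x)\le-x-x^2/2$ gives
\[
\frac{Q(\rho_-(1-x))}{Q(\rho_-)}\le(1-x)^ke^{(k+2)(x-x^2/2)}\le e^{1-kx^2}.
\]
Consequently,
\[
\E[(\rho_--R)_+^2]\le\rho_-^2Q(\rho_-)\int_0^12xe^{1-kx^2}\dd x\le\frac ek\,e^{-(k+2)s}.
\]
Adding the two estimates proves the claim.
\end{proof}

Together, the lemmas give an inequality with a free parameter, in the manner of the weak Poincaré inequalities of \cite{RW}. We allow a nonzero mean for later use with skewed mixtures.

\begin{lemma}\label{lem:weak}
Let $(Y,Z)\sim\Nor(\xi,I_n)$ with $\xi=(\xi_1,\xi_2)$, and let $0<\sigma\le1$. Suppose that, as measures,
\[
\Nor(\sqrt\sigma\,\xi_1,\sigma I_k)\le D_1\,\Nor(0,I_k),\qquad
\Nor(0,\sigma I_d)\le D_2\,\Nor(\xi_2,I_d).
\]
Then, for every $1$-Lipschitz $f$ and every $s\ge0$,
\[
\E[(f(Y,Z)-g_\sigma(Y))^2]\le78D_2\,e^{ms}\,\E[|\nabla_zf(Y,Z)|^2]+10D_1\frac mk\,e^{-(k+2)s}.
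\]
\end{lemma}

\begin{proof}
Note that $D_1,D_2\ge1$. Fix $y$ and put $u=f(y,\cdot)$, $\gamma=\Nor(\xi_2,I_d)$, $\gamma'=\Nor(0,\sigma I_d)$, and $\mathcal D=\int|\nabla u|^2\dd\gamma$. The Gaussian Poincaré inequality states that $\Var_\gamma(u)\le\mathcal D$. By Jensen's inequality, it implies
\[
\Bigl(\int u\dd\gamma'-\int u\dd\gamma\Bigr)^2\le D_2\mathcal D .
\]
Applying Lemma~\ref{lem:sphere} to $u(\sqrt\sigma\,\cdot)$, we obtain for every $\rho>0$ that
\[
\int\bigl(u-\bar u(\sqrt{\sigma m}\,\rho)\bigr)^2\dd\gamma
\le\bigl(1+2D_2+36D_2e^{mJ(\rho)}\bigr)\mathcal D\le39D_2e^{mJ(\rho)}\mathcal D .
\]
Let $R(y)=\sqrt\sigma\,|y|/\sqrt{k+2}$, so that $g_\sigma(y)=\bar u(\sqrt{\sigma m}\,R(y))$. Choose $\rho$ as the point of $\{J\le s\}$ closest to $R(y)$. Since $\bar u$ is $1$-Lipschitz,
\[
\int(u-g_\sigma(y))^2\dd\gamma\le78D_2e^{ms}\mathcal D+2m\dist(R(y),\{J\le s\})^2 .
\]
Now integrate over $y$. The law of $\sqrt\sigma\,Y$ is at most $D_1\Nor(0,I_k)$, so Lemma~\ref{lem:scale} bounds the last term.
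\end{proof}

\section{Main results}\label{sec:main}

Subsections~\ref{ssec:sym}--\ref{ssec:skew} concern arbitrary mixing variables and assume $k\le n-3$. Subsection~\ref{ssec:mgh} treats MGH distributions for all $k<n$.

\subsection{General symmetric mixtures}\label{ssec:sym}

\begin{theorem}\label{thm:upper}
Let $\beta=0$, $k\le n-3$, and $0<\theta\le\theta_*=(k+2)/n$. For every mixing variable $A$ and every $1$-Lipschitz $f$,
\begin{equation}\label{eq:upper}
\Err(f)\le\E[(f(X)-g_1(Y))^2]\le78\,\frac nk\;\E\bigl[A^{1/(1-\theta)}\bigr]^{1-\theta}\,\tau(f)^\theta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_a=\E[|\nabla_zf(X)|^2\mid A=a]\le1$. Apply Lemma~\ref{lem:weak} to $f(\sqrt a\,\cdot)/\sqrt a$ with $\xi=0$ and $\sigma=D_1=D_2=1$. Choose $s$ such that $e^{-ns}=\tau_a$, letting $s\to\infty$ if $\tau_a=0$. Since \eqref{eq:profile} commutes with dilations, we get
\[
\E[(f(X)-g_1(Y))^2\mid A=a]\le\Bigl(78+10\frac mk\Bigr)a\,\tau_a^{\theta_*}\le78\,\frac nk\,a\,\tau_a^\theta .
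\]
Hölder's inequality and $\E[\tau_A]=\tau(f)$ complete the proof.
\end{proof}

Note that, for given $W$, the profile $g_1$ does not depend on the law of $A$.

\subsection{Bounded mixing variables as extreme cases}\label{ssec:ex}

The exponent in Theorem~\ref{thm:upper} reflects the fact that $n$ coordinates separate two scales much better than $k$ coordinates do. A function can change its value in a region that $X$ hardly visits, while $Y$ leaves it uncertain on which side of that region $X$ lies. We quantify this with Le Cam's two-point argument; see \cite[Chapter~2]{Tsy}. Let $\varphi_a$ be the density of $\Nor(0,aI_k)$.

\begin{lemma}\label{lem:two}
Let $\beta_1=0$, and let $A$ have distinct atoms $a,a'$ with masses $p,p'$. Suppose that, for some $v\in\R$ and all $y$ in a Borel set $B$,
\[
\Prob(h(y,Z)=0\mid A=a)\ge\tfrac12,\qquad\Prob(h(y,Z)=v\mid A=a')\ge\tfrac12 .
\]
Then $\Err(h)\ge\frac{v^2}{4}\int_B\min\{p\varphi_a,p'\varphi_{a'}\}\dd y$.
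\end{lemma}

\begin{proof}
The error of any profile $g$ is at least $\frac12\int_B\bigl(p\varphi_ag^2+p'\varphi_{a'}(v-g)^2\bigr)\dd y$, and $g^2+(v-g)^2\ge v^2/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\le n-3$.
\begin{enumerate}
\item[(a)] Let $\Prob(A=a_j)=2^{-j}$, where $a_j=e^{1-j!}\le1$ for $j\ge1$. Then, for every $\beta$, the vector $X$ admits no order larger than $\theta_*$.
\item[(b)] Let $\beta=0$. There are a mixing variable with values in $[1/e,1]$ and a universal $c>0$ such that, for all $n$ and $k$, the function $f(x)=|x|$ satisfies $\Err(f)\ge c\,(n/k)\,\tau(f)^{\theta_*}$.
\item[(c)] Let $X\sim\frac12\Nor(0,I_n)+\frac12\Nor(0,2I_n)$, and let $n\to\infty$ with $k/n\to\alpha\in(0,1)$. The best constant for the order $\theta$ stays bounded if $\theta<\alpha$. If $\theta>\alpha$, it is at least $e^{s_0(\theta-\alpha)n+o(n)}$, where $s_0=J(\sqrt{2\log2})>0$.
\end{enumerate}
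\end{theorem}

\begin{proof}
(a) Fix $n$, $k$, and $\beta$, and choose $W$ with $\beta_1=0$. For large $j$, put
\[
a=a_j,\qquad r^2=16\,n\,a\log(1/a),\qquad h(x)=\min\{(|x|-r)_+,\,r\}.
\]
As $j\to\infty$, we have $r=a^{1/2+o(1)}$, $a_{j-1}=a^{o(1)}$, and $2^{-j}=a^{o(1)}$.

The gradient of $h$ vanishes outside $\{r\le|x|\le2r\}$. Once $|\beta|a\le r/2$,
\[
\Prob(|X|\ge r,\ A\le a)\le\Prob\bigl(|V|^2\ge4n\log(1/a)\bigr)\le\E[e^{|V|^2/4}]\,a^n=2^{n/2}a^n .
\]
Given any value $A\ge a_{j-1}$, the density of $X$ is at most $a_{j-1}^{-n/2}$. Therefore,
\[
\tau(h)\le2^{n/2}a^n+(4r)^na_{j-1}^{-n/2}=a^{n/2+o(1)}.
\]

Let $B=\{|y|^2\le a\}$. Uniformly for $y\in B$, the probability of $h(y,Z)=0$ given $A=a$ tends to one, because $r/\sqrt a\to\infty$. So does the probability of $h(y,Z)=r$ given $A=1$, because $r\to0$. On $B$, the function $\varphi_1$ is bounded below and $2^{-j}\varphi_a$ tends to infinity uniformly. Lemma~\ref{lem:two} gives, with $c_k>0$ depending only on $k$,
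\[
\Err(h)\ge c_k\,r^2a^{k/2}=a^{(k+2)/2+o(1)}.
\]
By Lemma~\ref{lem:real}, any admitted order satisfies $\theta n\le k+2$.

(b) By symmetry, $C=I/n$. Every $W$ thus satisfies \eqref{eq:C}, and $\tau=\tau(f)=d/n$. We use the argument behind the van Trees inequality \cite[Chapter~2]{Tsy}. Let $S=\log A$ have the density $q(s)=2\sin^2(\pi s)$ on $[-1,0]$, and let $p(s,y)=q(s)\varphi_{e^s}(y)$ be the density of $(S,Y)$. The variables
\[
T_1=|V_2|^2-d,\qquad T_2=-\partial_s\log p(S,Y)=-\frac{q'(S)}{q(S)}+\frac{k-|V_1|^2}{2}
\]
have conditional mean zero given $Y$. Their second moments are $2d$ and $4\pi^2+k/2$. Integration by parts, in $V_2$ and in $s$ respectively, gives
\[
\E[f(X)T_1]=2\,\E[f(X)T_2]=\E[Z^\top\nabla_zf(X)]=\frac dn\,\E[|X|].
\]
Moreover, $\E[|X|]^2\ge2n/(\pi e)$. By the Cauchy--Schwarz inequality,
\[
\Err(f)\ge\max_{i=1,2}\frac{\E[f(X)T_i]^2}{\E[T_i^2]}\ge c\,\frac{d^2}{n}\Bigl(\frac1d+\frac1k\Bigr)=c\,\frac nk\,\tau .
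\]
Since $1-\theta_*\le\tau\le1$, we have $\tau^{1-\theta_*}\ge\tau^\tau\ge e^{-1/e}$, which proves the claim.

(c) The case $\theta<\alpha$ follows from Theorem~\ref{thm:upper}. For the other case, let $t_0=2\log2\in(1,2)$ and
\[
h(x)=\min\{(|x|-\sqrt{nt_0})_+,\,1\}.
\]
This function is radial, so every $W$ satisfies \eqref{eq:C}. Since $J(\sqrt{t_0})=J(\sqrt{t_0/2})=s_0$, Chernoff's bound gives
\[
\tau(h)\le\Prob(|V|\ge\sqrt{nt_0})+\Prob(\sqrt2\,|V|\le\sqrt{nt_0}+1)\le e^{-s_0n+o(n)}.
\]
On $B=\{kt_0\le|y|^2\le kt_0+1\}$, we have $\varphi_1\le\varphi_2$, and $\int_B\varphi_1=e^{-s_0k+o(n)}$ by Stirling's formula. Given $A=a$, the ratio $(|y|^2+|Z|^2)/n$ tends in probability to $\alpha t_0+(1-\alpha)a$, uniformly for $y\in B$. This limit is below $t_0$ for $a=1$ and above $t_0$ for $a=2$. Lemma~\ref{lem:two} yields $\Err(h)\ge e^{-s_0k+o(n)}$, and dividing by $\tau(h)^\theta$ finishes the proof.
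\end{proof}

In (b), the active subspace can be made unique by passing to $(|x|+\delta|y|)/(1+\delta)$ for a small $\delta>0$.

\begin{remark}
For $\beta=0$, the computation in \cite[Section~5]{TWW} leads to the error bound $\E[A\tr(\Lambda_{A,2})]$. Here, $\Lambda_{A,2}$ contains the $d$ smallest eigenvalues of $C_A=\E[\nabla f\nabla f^\top\mid A]$. The difficulty named there is the comparison of $\E[\tr(\Lambda_{A,2})]$ with the inactive trace. Ky Fan's minimum principle provides it:
\[
\E[\tr(\Lambda_{A,2})]\le\E[\tr(W_2^\top C_AW_2)]=\tau(f).
\]
However, the approximation in that computation depends on the unobserved variable $A$. Theorem~\ref{thm:lower}(a) shows that the bound does not carry over to functions of $W_1^\top X$ alone, since it would give order one for every bounded $A$.
\end{remark}

\subsection{General skewed mixtures}\label{ssec:skew}

For $\beta\ne0$, components with large $A$ also move apart from each other. This creates a second threshold,
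\[
\theta_\psi=\frac{\psi}{\psi+|\beta|^2}.
\]

\begin{theorem}\label{thm:skew}
Let $\beta\ne0$ and $k\le n-3$.
\begin{enumerate}
\item[(a)] If $\E[e^{\psi A/2}]<\infty$ for some $\psi>0$, then $X$ admits every order $\theta$ with $\theta\le\theta_*$ and $\theta<\theta_\psi$.
\item[(b)] For every $\psi\ge0$, there is a mixing variable with finite moments of all orders and $\E[e^{\psi A/2}]<\infty$ for which $X$ admits no order larger than $\theta_\psi$. For $\psi=0$, it admits no order at all.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $0<\sigma<1$. Completing the square shows that, in $\R^j$,
\[
\Nor(v,\sigma I)\le\sigma^{-j/2}\exp\Bigl(\frac{|v-w|^2}{2(1-\sigma)}\Bigr)\Nor(w,I).
\]
Given $A=a$, the vector $X/\sqrt a$ has the law $\Nor(\sqrt a\,\beta,I)$. Hence Lemma~\ref{lem:weak} applies to $f(\sqrt a\,\cdot)/\sqrt a$ with
\[
D_1=\sigma^{-k/2}\exp\Bigl(\frac{\sigma a|\beta|^2}{2(1-\sigma)}\Bigr),\qquad
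D_2=\sigma^{-d/2}\exp\Bigl(\frac{a|\beta|^2}{2(1-\sigma)}\Bigr).
\]
Define $\tau_a$ as in the proof of Theorem~\ref{thm:upper}. If $D_2\tau_a\le1$, choose $e^{-ns}=D_2\tau_a$. Otherwise, use the direct bound $|f(y,z)-g_\sigma(y)|\le|z|+\sqrt m\,|y|$. In both cases,
\[
\E[(f(X)-g_\sigma(Y))^2\mid A=a]\le K\,a(1+a)\,D_1(D_2\tau_a)^\theta
\]
with $K$ independent of $a$ and $f$. By Hölder's inequality, the order $\theta$ is admitted as soon as
\[
\frac{(\theta+\sigma)|\beta|^2}{(1-\sigma)(1-\theta)}<\psi .
\]
Since $\theta<\theta_\psi$, this holds for small $\sigma$.

(b) Let $A$ take the values $b_j=j!$, $j\ge1$, with probabilities $p_j$ proportional to $\exp(-b_j(\psi/2+j^{-1/2}))$. This law has the required moments. Choose $W$ with $\beta_1=0$. Then $\zeta=\beta^\top x/|\beta|$ is a function of $z$, and its law given $A$ is $\Nor(|\beta|A,A)$. Fix $0<\delta<|\beta|$ and put
\[
h=\min\{(\zeta-\delta b_j)_+,\,1\},\qquad\text{so that}\qquad\tau(h)=\Prob(\delta b_j<\zeta<\delta b_j+1).
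\]
For large $j$, the events $A<b_j$, $A=b_j$, and $A>b_j$ contribute at most
\[
\exp\Bigl(-\frac{jb_j}{2}\Bigl(\delta-\frac{|\beta|}{j}\Bigr)^2\Bigr),\qquad
p_j\exp\Bigl(-\frac{((|\beta|-\delta)b_j-1)^2}{2b_j}\Bigr),\qquad
O\bigl(e^{-b_j\sqrt{j+1}}\bigr)
\]
to this probability. Hence
\[
\tau(h)\le\exp\bigl(-\tfrac12b_j\bigl(\psi+(|\beta|-\delta)^2+o(1)\bigr)\bigr).
\]
With probability tending to one, $h=0$ given $A=1$, and $h=1$ given $A=b_j$. Lemma~\ref{lem:two}, with $B$ the unit ball, gives
\[
\Err(h)\ge c_k\,p_jb_j^{-k/2}=\exp\bigl(-\tfrac12b_j(\psi+o(1))\bigr).
\]
By Lemma~\ref{lem:real}, any admitted order satisfies $\theta(\psi+(|\beta|-\delta)^2)\le\psi$. Let $\delta\to0$.
\end{proof}

Together with Theorem~\ref{thm:lower}(a), this shows for $\psi>0$ that the orders admitted for all mixing variables with $\E[e^{\psi A/2}]<\infty$ have the supremum $\min\{\theta_*,\theta_\psi\}$.

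\subsection{MGH distributions}\label{ssec:mgh}

Now let $X$ be MGH distributed \cite{BN}. That is, the density of $A$ is proportional to
\[
a^{\eta-1}\exp\bigl(-\tfrac12(\chi/a+\psi a)\bigr),\qquad a>0,
\]
where $\eta\in\R$ and $\chi,\psi\ge0$ are such that this function is integrable. The case $\psi>0$ includes the normal-inverse Gaussian and the generalized Laplace distributions. For $\psi=0$, we write $\eta=-\nu/2$ and obtain the symmetric and skewed Student distributions. Finite variance then means $\nu>2$ if $\beta=0$, and $\nu>4$ if $\beta\ne0$.

Given $Y=y\ne0$, the variable $S=\log A$ has a density $p$ proportional to $e^{-U}$, where
\begin{equation}\label{eq:U}
U(s)=\kappa s+\tfrac12(\chi_ye^{-s}+\psi_1e^s),\qquad
\kappa=\tfrac k2-\eta,\quad\chi_y=\chi+|y|^2,\quad\psi_1=\psi+|\beta_1|^2 .
\end{equation}
Under our assumptions, $\psi_1>0$ or $\kappa>3/2$. The density $p$ is log-concave, so it has none of the gaps used in Theorems~\ref{thm:lower}(a) and~\ref{thm:skew}(b). The next lemma combines the Cramér--Rao inequality with the test function method of Klaassen \cite{Kla} and of Chen and Wang \cite{CW}.

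\begin{lemma}\label{lem:gig}
Let $S$ have the density $p$, and put $b=\min\{1,\kappa_+/2\}$. If $F$ is locally Lipschitz and $|F|+|F'|=O(1+e^s)$, then
\[
\frac{\E[F'(S)]^2}{\kappa+\psi_1\E[e^S]}\le\Var(F(S))\le2\,\E\Bigl[\frac{F'(S)^2}{b\kappa+\psi_1e^S}\Bigr].
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E[U']=0$, $\E[FU']=\E[F']$, and
\[
\E[U'^2]=\E[U''+U']=\kappa+\psi_1\E[e^S].
\]
The lower bound follows from the Cauchy--Schwarz inequality.

For the upper bound, let $\phi(s)=e^{bs}(U'(s)-b)$. Then $\phi p=-(e^{bs}p)'$, and $e^{bs}p$ vanishes at $\pm\infty$. Hence $\E[\phi]=0$ and $\int_r^\infty\phi p=e^{br}p(r)$. Also,
\[
e^{-bs}\phi'(s)=b(\kappa-b)+\tfrac{1-b}{2}\chi_ye^{-s}+\tfrac{1+b}{2}\psi_1e^s\ge\tfrac12(b\kappa+\psi_1e^s)>0 .
\]
For $s<t$, we have $(F(t)-F(s))^2\le(\phi(t)-\phi(s))\int_s^tF'^2/\phi'$. Integrating against $p(s)p(t)$ over $s<t$ yields
\[
\Var(F(S))\le\int_\R\frac{F'(r)^2}{\phi'(r)}\Bigl(\int_r^\infty\phi p\Bigr)\dd r=\E\Bigl[\frac{F'(S)^2e^{bS}}{\phi'(S)}\Bigr].\qedhere
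\]
\end{proof}

Let $\mathcal M(t)$ be the supremum of $\Err(f)$ over all $1$-Lipschitz $f$ with inactive trace at most $t$, where $W$ is as in \eqref{eq:C}.

\begin{theorem}\label{thm:mgh}
Let $X$ in \eqref{eq:X} be MGH distributed with finite variance, and put
\[
\Psi(t)=
\begin{cases}
t\log(e/t)\,\dfrac{n+\log(e/t)}{k+\log(e/t)}&\text{if }\psi>0,\\[3mm]
\dfrac nk\,t^{1-2/\nu}+\dfrac{|\beta|^2}{k}\,t^{1-4/\nu}&\text{if }\psi=0 .
\end{cases}
\]
There are $c,K>0$, depending only on $\eta,\chi,\psi$, and $|\beta|$, such that for all $1\le k<n$,
\[
\mathcal M(t)\le K\Psi(t)\quad(0<t\le1),\qquad\qquad\mathcal M(t)\ge c\,\Psi(t)\quad(0<t\le c/n^2).
\]
\end{theorem}

\begin{proof}
The constants $c$ and $K$ may change from line to line and depend only on the stated parameters. We use the increasing concave function
\[
\Phi(x)=x+\frac{d\,x}{k+x}=x\,\frac{n+x}{k+x},\qquad x\ge0 .
\]

\emph{Upper bounds.} Fix $y\ne0$ and let $F(s)=\E[f(y,\beta_2e^s+e^{s/2}V_2)]$. Differentiation under the expectation and the Cauchy--Schwarz inequality give, with $a=e^s$,
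\[
F'(s)^2\le\bigl(|\beta|^2a^2+\tfrac14da\bigr)\,\E[|\nabla_zf(y,Z)|^2\mid A=a].
\]
We decompose
\begin{equation}\label{eq:split}
\Var(f\mid Y=y)=\E[\Var(f\mid Y,A)\mid Y=y]+\Var(F(S)\mid Y=y).
\end{equation}
The Gaussian Poincaré inequality applies to the first term and Lemma~\ref{lem:gig} to the second. As $\psi_1\ge\psi$, this gives
\begin{equation}\label{eq:w}
\Err(f)\le\E[w(A)|\nabla_zf(X)|^2],\qquad w(a)=a+\frac{2|\beta|^2a^2+da/2}{b\kappa+\psi a}.
\end{equation}
We may thus assume that $\tau=\tau(f)>0$.

Let $\psi>0$. Then $w(a)\le K\Phi(1+a)$. Indeed, if $k\ge4(|\eta|+2)$, then $b=1$ and $\kappa\ge k/4$. For smaller $k$, it suffices to bound the denominator below by $\psi a$. Let $\E_*$ be the expectation under the probability measure with density $|\nabla_zf(X)|^2/\tau\le1/\tau$. By Jensen's inequality,
\[
\exp(\psi\,\E_*[A]/4)\le\E[e^{\psi A/4}]/\tau,
\]
so $1+\E_*[A]\le K\log(e/\tau)$. Concavity of $\Phi$ and \eqref{eq:w} yield
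\[
\Err(f)\le K\tau\,\Phi(1+\E_*[A])\le K\tau\,\Phi(\log(e/\tau))=K\Psi(\tau).
\]

Let $\psi=0$. Then $b\kappa\ge3k/8$, so $w(a)\le K(na+|\beta|^2a^2)/k$. Since $\Prob(A>a)\le Ka^{-\nu/2}$, we have
\[
\E[A^i|\nabla_zf(X)|^2]\le\int_0^\infty\min\{\tau,\Prob(A^i>x)\}\dd x\le K\tau^{1-2i/\nu}
\]
for $i\in\{1,2\}$ with $2i<\nu$. Again, $\Err(f)\le K\Psi(\tau)$. In both cases, $\Psi$ is increasing on $(0,1]$, which proves the upper bound for $\mathcal M$.

\emph{Preparation of the lower bounds.} Choose $W$ with $\beta_1=0$. By Lemma~\ref{lem:real}, it suffices to find a $1$-Lipschitz $h$, radial in $y$, with $\tau(h)\le t$ and $\Err(h)\ge c\Psi(t)$. Since $h$ can be scaled down, $\tau(h)\le Kt$ is enough. The identities $\E[U']=0$ and $\E[e^SU']=\E[e^S]$ for the law \eqref{eq:U} read
\begin{equation}\label{eq:mom}
\chi_y\E[A^{-1}\mid y]=2\kappa+\psi\E[A\mid y],\qquad
\psi\E[A^2\mid y]+2(\kappa-1)\E[A\mid y]=\chi_y,
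\end{equation}
where the second is needed only for $\psi>0$. For a level $a\ge1$ to be chosen, let $u_1(z)=\sqrt a\cos(z_1/\sqrt a)$. A direct Gaussian computation gives
\begin{equation}\label{eq:cos}
\Var(u_1(Z)\mid A)\ge\tfrac a2(1-e^{-A/a})^2 .
\end{equation}
If $d\ge2$, let $z'$ be the projection of $z$ onto a fixed $(d-1)$-dimensional subspace orthogonal to $\beta_2$. Then $Z'=\sqrt A\,V'$ with $V'\sim\Nor(0,I_{d-1})$.

\emph{Lower bound for $\psi>0$.} Put $R^2=a(k+a)$, $B=\{R\le|y|\le2R\}$, and $\omega(y)=(1-2\dist(y,B)/R)_+$. On the support of $\omega$, we have $cR^2\le\chi_y\le KR^2$. There, the second identity in \eqref{eq:mom} and Jensen's inequality give $\E[A\mid y]\le Ka$. The first identity then gives $\E[A^{-1}\mid y]\le K/a$. By Markov's inequality,
\[
\Prob(a/K\le A\le Ka\mid y)\ge\tfrac12 .
\]
Thus $\Var(u_1\mid y)\ge ca$ by \eqref{eq:cos}.

For $d\ge2$, let $u_2(z)=-\sqrt{da}\,\exp(-|z'|^2/(2da))$. Its conditional mean given $S=s$ is
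\[
F(s)=-\sqrt{da}\,\Bigl(1+\frac{e^s}{da}\Bigr)^{-(d-1)/2},\qquad\text{and}\qquad
F'(S)\ge\frac{\sqrt{da}}{4}\,\frac Aa\,e^{-A/a}.
\]
By \eqref{eq:split} and Lemma~\ref{lem:gig}, $\Var(u_2\mid y)\ge c\,da/(k+a)$. Take $u=u_1$ if $d\le k+a$ and $u=u_2$ otherwise. Then $u$ is $1$-Lipschitz, $|u|\le\sqrt{na}$, and $\Var(u\mid y)\ge c\Phi(a)$ on the support of $\omega$.

Let $P=\E[\omega(Y)^2]$ and $h=\sqrt{t/P}\,\omega(y)u(z)$. Then $\tau(h)\le t$ and $\Err(h)\ge ct\Phi(a)$. The product $\omega u$ is $3\sqrt n$-Lipschitz, so $h$ is $1$-Lipschitz if $P\ge9nt$.

The density of $|V_1|^2$ has logarithmic derivative at least $-1$ on $[1,\infty)$, and $\Prob(k\le|V_1|^2\le2k)$ is bounded below uniformly in $k$. Therefore,
\[
P\ge\Prob(a\le A\le2a)\;\Prob(k+a\le|V_1|^2\le2k+a)\ge e^{-K_0a}
\]
with $K_0$ depending only on $\eta,\chi,\psi$. Choose $a=\log(1/t)/(2K_0)$. For $t\le c/n^2$ with $c$ small, we have $a\ge1$ and $P\ge\sqrt t\ge9nt$. Since $\Phi(a)\ge c\Phi(\log(e/t))$, it follows that $\Err(h)\ge c\Psi(t)$.

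\emph{Lower bound for $\psi=0$.} Put $a=t^{-2/\nu}$, so that
\[
\Psi(t)=ta+t\,\frac{da}{k}+t\,\frac{|\beta|^2a^2}{k}.
\]
It suffices to reach each summand separately. Let $R^2=2\kappa a$ and $B=\{|y|\ge2R\}$. By \eqref{eq:mom} and Markov's inequality, $\Prob(A\ge2a\mid y)\ge1/2$ on $B$. Since $\Prob(A>x)\ge cx^{-\nu/2}$ for $x\ge1$,
\[
\Prob(Y\in B)\ge\Prob(|V_1|^2\ge k)\,\Prob(A\ge8\kappa a/k)\ge ct .
\]
With $\omega(y)=\min\{1,(|y|/R-1)_+\}$ and $\zeta=\beta^\top x/|\beta|$, consider the $1$-Lipschitz functions
\[
h_1=\tfrac12\omega(y)u_1(z),\qquad h_2=(|z'|-\sqrt{da})_+,\qquad h_3=(\zeta-|\beta|a)_+ .
\]
We need $h_2$ only if $d\ge2$, since otherwise the first summand dominates the second. We need $h_3$ only if $\beta\ne0$. Write $\zeta=|\beta|A+\sqrt A\,G$ with $G$ standard normal.

For $\Xi\ge0$ independent of $A$, the tail bound for $A$ gives $\Prob(A\Xi>a)\le Kt\,\E[\Xi^{\nu/2}]$. The gradient $\nabla_zh_i(X)$ vanishes almost surely outside $\{A\Xi_i>a\}$, where
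\[
\Xi_1=|V_1|^2/k,\qquad\Xi_2=|V'|^2/d,\qquad\Xi_3=2+4G^2/|\beta|^2 .
\]
The moments of these variables are bounded independently of the dimensions. Hence $\tau(h_i)\le Kt$.

By \eqref{eq:cos}, $\Err(h_1)\ge cta$. The conditional means $F_i(s)=\E[h_i\mid S=s]$ of $h_2$ and $h_3$ satisfy
\[
F_2'(S)=\tfrac12\E\bigl[|Z'|\,\mathbf 1_{\{|Z'|^2>da\}}\bigm|A\bigr],\qquad
F_3'(S)=\E\bigl[(|\beta|A+\tfrac12\sqrt A\,G)\,\mathbf 1_{\{\zeta>|\beta|a\}}\bigm|A\bigr].
\]
Both are nonnegative, the second because $\E[G\mathbf 1_{\{G>x\}}]\ge0$ for all $x$. On $\{A\ge2a\}$, they are at least $c\sqrt{da}$ and $|\beta|a$, respectively. Applying \eqref{eq:split} and Lemma~\ref{lem:gig} for $y\in B$, and using $\kappa\le Kk$, we obtain $\Err(h_2)\ge ct\,da/k$ and $\Err(h_3)\ge ct\,|\beta|^2a^2/k$.
\end{proof}

\begin{remark}
The conditional laws of a symmetric Student vector are again of Student type. In this special case, an upper bound of order $1-2/\nu$ can also be derived from the weighted inequalities in \cite{BL,BJM}.
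\end{remark}

The Student distributions complete the picture for moment conditions.

\begin{corollary}
Let $\beta=0$, $k\le n-3$, and $1<p<\infty$. The order $\theta$ is admitted for all mixing variables with $\E[A^p]<\infty$ if and only if
\[
\theta\le\min\Bigl\{\frac{k+2}{n},\,1-\frac1p\Bigr\}.
\]
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower}(a) forces $\theta\le\theta_*$. A Student distribution with $\nu>2p$ has $\E[A^p]<\infty$ and forces $\theta\le1-2/\nu$ by Theorem~\ref{thm:mgh}. Let $\nu\downarrow2p$.
\end{proof}

\section{Future work}\label{sec:future}

Some cases are not settled here. For general mixing variables, we have not treated $n-k\in\{1,2\}$. For general skewed mixtures, we have not decided the endpoint $\theta=\theta_\psi$ when $0<\theta_\psi\le\theta_*$, and we have not optimized the dependence of the constant on the dimension. For MGH distributions, the lower bound is proved only for the identity dispersion matrix and for $t\le c/n^2$. It would also be interesting to find the thresholds for the matrix-valued mixing variables mentioned in \cite{TWW}, where several scales have to be inferred from the active variable.

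\section{Summary}\label{sec:summary}

For normal mixtures, the order of an active subspace bound is limited by the tails of the input and by how well the active variable identifies the mixing variable. For Lipschitz functions, symmetric mixtures with bounded mixing variable, and $k\le n-3$, the second effect alone gives the optimal order $(k+2)/n$, with an optimal constant of size $n/k$. A $p$-th moment condition adds the threshold $1-1/p$, and skewness under an exponential moment condition adds $\psi/(\psi+|\beta|^2)$. MGH distributions with finite variance are not subject to the dimensional barrier. As the inactive trace tends to zero, they lose exactly one logarithm if their tails are exponential, and they have the optimal order $1-2/\nu$ or $1-4/\nu$ in the symmetric or skewed Student case.

\end{document}
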